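# Equality Constraints Alone Certify Latent Confounders: A Converse to the Triad and Cumulant Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for discovering latent confounders test equality constraints, such as Triad conditions and rank conditions on cumulants. They interpret the outcome by assuming that some linear model generated the data. We ask whether the constraints themselves imply that the latent variables exist. For covariance matrices they do not, because a fitted variance can be negative. We prove that for whole distributions they do, in every linear model with finitely many latent variables, provided that the tails are lighter than Gaussian. In particular, a bounded random vector is a linear mixture of at most $m$ independent variables if and only if one explicit infinite matrix of its cumulants has rank at most $m$. Three bounded, pairwise correlated variables are generated by one additive confounder if and only if their Triad conditions survive exponential reweighting. With two proxies per latent variable, finitely many ordinary independence tests suffice. If the constraints hold only up to order $D$, a bounded distribution is within $O(D^{-1/2})$ of the model. The tail condition, the number of proxies and the rate are all sharp.

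## 1. Introduction

A causal discovery method that reports a latent confounder asserts the existence of a variable that nobody has measured. In linear non-Gaussian models (Hoyer et al., 2008), the evidence is usually a set of equalities. These include Triad conditions (Cai et al., 2019), their generalizations (Xie et al., 2020; Dai et al., 2022), and relations among cumulants (Cai et al., 2023; Schkoda et al., 2024). For example, Theorem 4 of Chen et al. (2021), which underlies the third stage of their FRITL algorithm, infers a shared confounder from three Triad conditions.

Such results assume that the data come from some linear model with independent disturbances, and then decide which one. The same is true of the classical uniqueness theorems (Kotlarski, 1967; Kagan et al., 1973; Eriksson and Koivunen, 2004) and of the recent description of equivalent graphs by Dai et al. (2026). Schkoda and Drton (2023) test the assumption itself, using rank constraints that it implies. We are concerned with the converse: if a distribution satisfies the equalities, is there any model behind it?

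Experience suggests that there need not be. A covariance matrix can satisfy all tetrad equations and still require a negative variance (Heywood, 1931), so the one-factor model also needs inequalities (Bekker and de Leeuw, 1987). Discrete models with hidden variables need inequalities as well (Pearl, 1995; Evans, 2018). Theorems of de Finetti type do construct latent variables, but they use infinitely many observed variables (Junker and Ellis, 1997) or hold only approximately (Diaconis and Freedman, 1980).

Non-Gaussian models look harder still. The mixing directions that solve a rank condition may be complex or repeated. With many latent variables, the source cumulants of low order are not determined by the equations. Finally, the fitted cumulants of each source must satisfy the infinitely many inequalities of the moment problem.

We show that none of these obstacles arises when the tails are lighter than Gaussian, and in particular for bounded data. The contributions are as follows.

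1) We prove that the equality constraints of any linear latent variable model imply that its independent sources exist (Theorem 1). Both hypotheses of the theorem are sharp (Theorems 2 and 3).

2) We deduce conditions that presuppose no model. They are a rank criterion for the number of sources (Theorem 4), a complete list of conditions for the FRITL class (Theorem 5), and a certificate made of ordinary independence tests with the least possible number of proxies (Theorems 6 and 7).

3) We find the exact order of the error when only finitely many cumulants are checked (Theorem 8).

Several ingredients are classical. Finite differences are the standard tool for isolating one source (Kagan et al., 1973). Describing sums of ridge functions by differential equations goes back at least to Diaconis and Shahshahani (1984). Yeredor (2000) used derivatives of the cumulant generating function away from the origin for source separation. Our construction is guided by the fact that the generating segments of a zonotope can be seen among its faces. To our knowledge, the conclusion that the formal summands are probability distributions is new.

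## 2. Graphical Models

We describe a linear model first by its mixing directions and then by its cumulants.

### 2.1 Mixing Description

Let $X\in\mathbb R^n$ be observed. A linear model with latent confounders $L$ and noises $E$ is

$$X=BX+\Lambda L+E,\tag{1}$$

with $I-B$ invertible. Thus $X=AS$, where $A=(I-B)^{-1}[\Lambda\mid I]$ and $S=(L,E)$. Models with edges among latent variables have the same mixing form. When the components of $S$ are independent, only the lines spanned by the columns of $A$ matter. To allow dependent groups of latent variables, we replace lines by subspaces.

**Definition 1.** Let $\mathcal W=(W_1,\dots,W_m)$ be nonzero subspaces of $\mathbb R^n$, with orthogonal projections $P_j$. We write $X\in\mathcal M(\mathcal W)$ if $X$ has the law of $\mu+S_1+\dots+S_m$, where $\mu$ is constant and the *sources* $S_j\in W_j$ are independent. Constant sources are allowed.

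### 2.2 Cumulant Description

Suppose that $K(t)=\log\mathbb E\,e^{t\cdot(X-\mathbb EX)}$ is finite on $\mathbb R^n$. Then $K$ is nonnegative, convex and real-analytic. *Reweighting by* $\tau$ means multiplying the law of $X$ by $e^{\tau\cdot x}$ and normalizing. For a smooth function $F$, put

$$F_\tau(t)=F(\tau+t)-F(\tau)-t\cdot\nabla F(\tau).$$

Then $K_\tau$ is the cumulant generating function of the centered reweighted law.

A *form* is a real homogeneous polynomial. If $q$ is a form of degree $d\ge2$, then $q(\partial)K(\tau)$ is a linear combination of the $d$th cumulants of the reweighted law. By analyticity, $q(\partial)K\equiv0$ as soon as all its derivatives vanish at $0$. Let $\mathcal I$ be the set of forms that vanish on every $W_j$.

**Definition 2.** $X$ satisfies the *equality constraints of order $d$* if $q(\partial)K(0)=0$ for all $q\in\mathcal I$ of degree $d$.

Order 1 is automatic. Since $q(\partial)(a\cdot t)^d=d!\,q(a)$, duality shows that the constraints hold exactly when the degree-$d$ Taylor term of $K$ is a sum of forms in $P_1t,\dots,P_mt$. For lines $W_j=\mathbb Ra_j$, they say that the $d$th cumulant tensor equals $\sum_j\omega_{jd}\,a_j^{\otimes d}$ for some real numbers $\omega_{jd}$. Nothing is required of these numbers.

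## 3. Problem Definition

We use two assumptions. Neither says how $X$ was generated.

**A1. Light Tail Assumption.** $\mathbb E\,e^{c|X|^2}<\infty$ for every $c>0$. We then call $X$ *light*.

**A2. Separation Assumption.** $W_j\cap W_l=\{0\}$ whenever $j\ne l$.

Bounded vectors are light. Since $t\cdot x\le c|x|^2+|t|^2/(4c)$, A1 gives $K(t)=o(|t|^2)$ at infinity, and convexity then gives $\nabla K(t)=o(|t|)$. Distinct lines always satisfy A2. It therefore covers every linear model with independent scalar sources, once parallel columns are merged.

**Definition 3 (Problem Definition).** Given the law of $X$, decide from equality constraints alone whether $X\in\mathcal M(\mathcal W)$.

Below, $\mathbb B(R)$ is the closed ball of radius $R$ about $0$ in the relevant space. The positive constants $c,C$ may change from line to line and depend only on $n$ and $\mathcal W$.

## 4. Constructing Latent Variables from Equality Constraints

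**Theorem 1.** *Under A1 and A2, the following are equivalent.*

*(a) $X\in\mathcal M(\mathcal W)$.*

*(b) $X$ satisfies the equality constraints of every order.*

*(c) There is a family of forms $q$ with $q(\partial)K\equiv0$ whose common real zeros lie in $\{0\}\cup\bigcup_jW_j$.*

*The laws of the centered sources are then unique, and every nonconstant source is non-Gaussian.*

The proof has four stages. Stage I passes from (c) to (b). Stage II splits $K$ into functions on the $W_j$. Stage III makes these functions convex. Stage IV obtains each of them as the cumulant generating function of a limit of reweighted laws.

### 4.1 Stage I: Completing the Constraints Using the Fourier Transform

**Lemma 1.** *Under A1 and A2, (c) implies (b).*

*Proof.* The function $K$ is a tempered distribution. By (c), its spectrum, meaning the support of its Fourier transform, lies in $\{0\}\cup\bigcup_jW_j$.

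Take $x_0\in W_j\setminus\{0\}$. By A2 there is a Schwartz function $\phi$ whose Fourier transform is nonzero at $x_0$ and has compact support disjoint from the other $W_l$. The function $g=(\nabla K)*\phi$ is $o(|t|)$ and has spectrum in $W_j$. For any test function $b$ on $W_j$, the function

$$v\mapsto\int_{W_j} g(w+v)\,b(w)\,dw,\qquad v\in W_j^\perp,$$

has spectrum in $\{0\}$, so it is a polynomial. It is $o(|v|)$, so it is constant. Hence $g$ is constant along $W_j^\perp$.

Let $q\in\mathcal I$ have degree $d\ge2$. Because it vanishes on $W_j$, it is a sum of multiples of the forms $(v\cdot x)x_i$ with $v\in W_j^\perp$. Therefore $(q(\partial)K)*\phi=0$, and $x_0$ is not in the spectrum of $q(\partial)K$. That spectrum thus lies in $\{0\}$, and $q(\partial)K$ is a polynomial $p$.

Finally, $R^{-2}K(Rt)\to0$ as a distribution when $R\to\infty$. Applying $q(\partial)$ gives $R^{d-2}p(Rt)\to0$, so $p=0$. ∎

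Lemma 1 disposes of complex and repeated directions. Only the real zero set of the equations matters.

### 4.2 Stage II: Splitting the Cumulant Generating Function

Assume A2 and $m\ge2$, and put $k=m-1$. For $l\ne j$, the projection $P_j$ maps $W_l^\perp$ onto $W_j$, because a vector of $W_j$ orthogonal to the image lies in $W_l$. Choose linear maps $N_{jl}:W_j\to W_l^\perp$ with $P_jN_{jl}w=w$, and define

$$Q_j(w;x)=\prod_{l\ne j}(N_{jl}w\cdot x),\qquad w\in W_j.$$

As a form in $x$, this equals $(w\cdot x)^k$ on $W_j$ and vanishes on every other $W_l$. Write $\Delta_wF(t)=F(t+w)-F(t)$. If $F=\sum_lf_l\circ P_l$, then

$$Q_j(w;\partial)F=\big((w\cdot\partial)^kf_j\big)\circ P_j,\qquad \Big(\prod_{l\ne j}\Delta_{N_{jl}w}\Big)F=(\Delta_w^kf_j)\circ P_j.\tag{2}$$

The next lemma keeps an error term for use in Section 6.4.

**Lemma 2.** *Suppose that the equality constraints of orders below $k$ hold. Then $K=\sum_jf_j\circ P_j+e$, with smooth functions $f_j$ on $W_j$, and the following holds for every $R\ge1$. If $|q(\partial)K|\le\eta$ on $\mathbb B(R)$ for all $q\in\mathcal I$ of degree at most $2m+1$ with coefficients in $[-1,1]$, then $e$ and its derivatives up to order $m+1$ are bounded by $CR^m\eta$ on $\mathbb B(R)$.*

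*Proof.* Put $\pi(s)=(1-s)^{k-1}/(k-1)!$. Taylor's formula gives

$$K(t)=T(t)+\int_0^1\pi(s)\,[(t\cdot\partial)^kK](st)\,ds,$$

where $\deg T<k$. By hypothesis, $T=\sum_jT_j\circ P_j$ for polynomials $T_j$. Define

$$f_j(w)=T_j(w)+\int_0^1\pi(s)\,[Q_j(w;\partial)K](sw)\,ds.$$

Two replacements turn $K(t)$ into $\sum_jf_j(P_jt)$. First, replace $(t\cdot x)^k$ by $\sum_jQ_j(P_jt;x)$. The difference is a form in $x$ that belongs to $\mathcal I$. Second, move the evaluation point of the $j$th term from $st$ to $sP_jt$. The change is an integral of $q(\partial)K$ along a segment, with

$$q(x)=((t-P_jt)\cdot x)\,Q_j(P_jt;x)\in\mathcal I.$$

Thus $e(t)$ is a finite sum of integrals, with bounded weights, of terms $p(t)[q(\partial)K](Jt)$. Here $p$ is a fixed polynomial of degree at most $m$, $q\in\mathcal I$ is a fixed form of degree at most $m$, and $J$ is a linear map of norm at most 1. Derivatives of $q(\partial)K$ again come from forms in $\mathcal I$, which gives the bound. ∎

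### 4.3 Stage III: Making the Summands Convex

The $f_j$ are determined only up to polynomials, and these must be chosen correctly. We use Whitney's inequality (see Dekel and Leviatan, 2004). It states that for a continuous $f$ on a ball there is a polynomial $p$ of degree less than $k$ with

$$\sup|f-p|\le C\sup|\Delta_w^kf(y)|.$$

The last supremum is over $y$ and $y+kw$ in the ball, and $C$ depends only on $k$ and the dimension.

We also use an elementary smoothing bound. Let $\zeta$ have a fixed smooth density supported in $\mathbb B(1)$, and let $f$ be smooth with $|f|\le\omega$ on $\mathbb B(2R)$. Moving derivatives onto the density shows that, for $|w|\le R$,

$$\|\nabla_w^2\,\mathbb Ef(w+R\zeta)\|\le C\omega/R^2,\qquad|\mathbb Ef_{R\zeta}(w)|\le C\omega|w|^2/R^2.\tag{3}$$

Fix independent vectors $\xi_j$ with smooth densities supported in the unit balls of the spaces $W_j^\perp$. For $l\ne j$, the map $P_l:W_j^\perp\to W_l$ is onto, so $P_l\xi_j$ has a smooth density on $W_l$.

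**Lemma 3.** *There is a constant $C_0\ge2$ with the following property. Let $F=\sum_jf_j\circ P_j$ with smooth $f_j$, and suppose that $|F|\le\delta R^2$ and $\nabla^2F\succeq-\delta I$ on $\mathbb B(C_0R)$. Then polynomials of degree less than $k$ can be added to the $f_j$, without changing $F$, so that $\nabla^2f_j\succeq-C\delta I$ on $\mathbb B(R)$ for every $j$.*

*Proof.* For large enough $C_0$, (2) bounds the $k$th differences of $f_j$ on $\mathbb B(2R)$ by $2^k\delta R^2$. Whitney's inequality gives polynomials $p_j$ with $|f_j-p_j|\le C\delta R^2$ there. Consequently $p=\sum_jp_j\circ P_j$ is bounded by $C\delta R^2$ on $\mathbb B(2R)$.

The map $(p_j)\mapsto\sum_jp_j\circ P_j$ acts between finite-dimensional spaces, so it has a bounded right inverse on its range. By scaling, the bound does not depend on $R$. Hence $p=\sum_j\tilde p_j\circ P_j$ with $|\tilde p_j|\le C\delta R^2$ on $\mathbb B(2R)$. Replace $f_j$ by $f_j-p_j+\tilde p_j$. Now $|f_j|\le C\delta R^2$ on $\mathbb B(2R)$.

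For $w\in W_j$ with $|w|\le R$, we have

$$f_j(w)=\mathbb EF(w+R\xi_j)-\sum_{l\ne j}\mathbb Ef_l(P_lw+RP_l\xi_j).$$

The first term has Hessian at least $-\delta I$. By (3), the other terms have Hessians of norm at most $C\delta$. ∎

### 4.4 Stage IV: Extracting the Sources by Reweighting

A reweighting orthogonal to $W_j$ leaves the $j$th summand unchanged. If it is large and suitably chosen, it flattens all the others.

*Proof of Theorem 1.* Suppose that (a) holds. By independence each source has a finite moment generating function. Thus $K$ is a sum of analytic functions of the $P_jt$, which gives (b). Under (b), analyticity gives $q(\partial)K\equiv0$ for all $q\in\mathcal I$. The form $\prod_j|x-P_jx|^2$ then gives (c). Lemma 1 gives (b) from (c).

It remains to derive (a) from (b). If $m\le1$, the constraints of order 2 say that $v\cdot X$ is constant for every $v$ orthogonal to the subspaces, and we are done. Let $m\ge2$.

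1\. *A convex decomposition.* Lemma 2 with $\eta=0$ gives $K=\sum_jf_j\circ P_j$ on $\mathbb R^n$. Apply Lemma 3 with $\delta_R=R^{-2}\sup_{\mathbb B(C_0R)}K$, which tends to $0$ by A1. From each resulting summand subtract its first-order Taylor polynomial at $0$, and call the result $f_j^R$. These functions still sum to $K$. On the ball $\mathbb B(R)$ of $W_j$,

$$-C\delta_R|w|^2\le f_j^R(w)=K(w)-\sum_{l\ne j}f_l^R(P_lw)\le K(w)+C\delta_R|w|^2.$$

The polynomials $f_j^R-f_j$ have bounded degree and are bounded on the unit ball, so they converge along a subsequence. In the limit,

$$K=\sum_j\kappa_j\circ P_j,\qquad\kappa_j\text{ smooth and convex},\qquad0\le\kappa_j\le K\text{ on }W_j.\tag{4}$$

2\. *Each summand comes from a distribution.* Fix $j$. For $l\ne j$ and $w\in W_l$, the random quantity $(\kappa_l)_{RP_l\xi_j}(w)$ is nonnegative by convexity. By (3), (4) and A1, its expectation tends to $0$ as $R\to\infty$.

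Enumerate a countable dense set in each $W_l$. For every $N$, choose $R$ and a value $\tau_N$ of $R\xi_j$ at which these quantities sum to at most $1/N$, the sum being over all $l\ne j$ and the first $N$ points. Then $(\kappa_l)_{P_l\tau_N}\to0$ on a dense set. These functions are nonnegative and convex, so they tend to $0$ everywhere. Since $P_j\tau_N=0$,

$$K_{\tau_N}(t)=\kappa_j(P_jt)+\sum_{l\ne j}(\kappa_l)_{P_l\tau_N}(P_lt)\longrightarrow\kappa_j(P_jt).\tag{5}$$

An everywhere finite limit of moment generating functions is a moment generating function, because the laws are tight and the exponentials are uniformly integrable. Hence $\kappa_j\circ P_j$ is the cumulant generating function of a vector $S_j$. It vanishes on $W_j^\perp$, so $S_j\in W_j$. Taking the $S_j$ independent and using (4) proves (a).

3\. *The last assertions.* Any representation with centered sources satisfies (4). Given two such representations, one sequence $\tau_N$ can be chosen for both, and (5) shows that they agree. Finally, $\kappa_j(w)=o(|w|^2)$ excludes a nonconstant Gaussian source. ∎

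## 5. Discussion

We now show that both assumptions are sharp. When the sum of the $W_j$ is direct, the sources are linear functions of $X$ and their existence is not in question. In every other case, Theorem 1 fails at Gaussian tails.

**Theorem 2.** *Suppose that A2 holds and the sum of the $W_j$ is not direct. Then there is a positive semidefinite matrix $\Sigma$ that satisfies the constraints of order 2 but is not the covariance of any member of $\mathcal M(\mathcal W)$. For each $\gamma>0$, some non-Gaussian $X\notin\mathcal M(\mathcal W)$ with $\mathbb Ee^{\gamma|X|^2}<\infty$ satisfies all equality constraints.*

The first assertion is closely related to a theorem of Blekherman et al. (2017). We give a direct argument.

*Proof.* Take a shortest relation $a_1=a_2+\dots+a_s$ among nonzero vectors from distinct subspaces. By A2, $s\ge3$. By minimality, $a_2,\dots,a_s$ form a basis of their span $Z$. Each $W_h$ meets $Z$ in at most a line. Otherwise it would meet the span of $s-2$ basis vectors from other subspaces nontrivially, which gives a shorter relation.

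For positive $p_2,\dots,p_s$ summing to 1, put

$$\Sigma_p=\sum_{j\ge2}p_j^{-1}a_ja_j^\top-a_1a_1^\top.$$

By Cauchy–Schwarz, $t^\top\Sigma_pt\ge0$, with equality exactly when $(a_j\cdot t)_{j\ge2}$ is proportional to $p$. The ranges of the $\Sigma_p$ are therefore infinitely many different hyperplanes of $Z$. If a covariance from $\mathcal M(\mathcal W)$ has range in $Z$, that range is spanned by some of the lines $W_h\cap Z$. There are only finitely many such ranges, so some $\Sigma_p$ serves as $\Sigma$.

The model covariances form a closed cone. Adding small, bounded, nonconstant independent sources to $N(0,\Sigma)$ therefore keeps its covariance outside this cone, and it preserves the equality constraints. Rescaling gives the tail bound. ∎

For A2, a subspace contained in another can be deleted without changing the model or its constraints.

**Theorem 3.** *Suppose that no $W_j$ contains another. The equality constraints imply $X\in\mathcal M(\mathcal W)$ for all bounded $X$ if and only if A2 holds.*

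*Proof.* Sufficiency is Theorem 1. Suppose that $0\ne v\in W_1\cap W_2$. Choose $a\in W_1$ and $b\in W_2$, each lying in no other subspace. Then $a,v,b$ are linearly independent. Put

$$f(y)=2-y+2y^2,\qquad G(x,y,z)=(x+f(y))(z+f(y))(1+y).$$

The coefficients of $G$ are nonnegative, because

$$(1+y)f=2+y+y^2+2y^3,\qquad(1+y)f^2=4+5y^2+5y^3+4y^5.$$

Let $(\alpha,\beta,\gamma)$ have probability generating function proportional to $G$, and set $X=\alpha a+\beta v+\gamma b$. Taking logarithms shows that $X$ satisfies all equality constraints.

Suppose that $X\in\mathcal M(\mathcal W)$. After translation, the sources have finite supports in the lattice spanned by $a,v,b$. Their generating polynomials $G_j$ have nonnegative coefficients, and their product is proportional to $G$. The three displayed factors of $G$ are irreducible.

If $x+f(y)$ divides $G_j$, then by additivity of Newton polytopes the differences of support points of $S_j$ span a space containing $a$. This forces $j=1$. Likewise $z+f(y)$ divides $G_2$. The factor $1+y$ can go to only one of $G_1,G_2$. The other then has coefficients of both signs, a contradiction. ∎

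A confounder with unrestricted nonlinear additive effects corresponds to the coordinate subspace of its children. Theorem 3 shows that equalities cease to suffice when two maximal sets of children overlap.

## 6. Applications

### 6.1 Counting Sources by a Rank Condition

Our first application involves no candidate graph and no parameters. Let $H_m(X)$ be the matrix of cumulants $\partial^{\alpha+\beta}K(0)$. Its columns are indexed by multi-indices $\alpha$ with $|\alpha|=m$, and its rows by all multi-indices $\beta$.

**Theorem 4.** *Let $X$ be light and $m\ge1$. Then $X$ has the law of $\mu+AS$, for some real matrix $A$ and some $S$ with at most $m$ independent components, if and only if $\operatorname{rank}H_m(X)\le m$.*

*Proof.* For such a mixture the entries are $\sum_ja_j^\alpha a_j^\beta\,\omega_{j,m+|\beta|}$, so the rank is at most $m$.

Conversely, the kernel of $H_m(X)$ is the space of forms of degree $m$ with $q(\partial)K\equiv0$. Suppose that its codimension is at most $m$. Any $m+1$ distinct lines impose independent conditions on forms of degree $m$, since a product of $m$ linear forms can vanish on any $m$ of them and not on the last. The common real zeros of the kernel therefore lie on at most $m$ lines. Apply Theorem 1(c). ∎

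For two variables, Schkoda et al. (2024) show that the model $X_1\to X_2$ with $\ell$ confounders makes the columns of $H_{\ell+2}$ other than $\alpha=(0,\ell+2)$ linearly dependent. We obtain the converse when all rows are used. A dependence is a nonzero form of degree $\ell+2$ that vanishes at $(0,1)$ and on at most $\ell+1$ other real lines. By Theorem 1, a light vector with this property follows that model, with constant sources allowed.

### 6.2 Certifying Shared Confounders by Reweighted Triad Conditions

Chen et al. (2021) assume that the confounders are independent and that no two of them share two children. Let $C_l$ be the support of column $l$ of $\Lambda=(\lambda_{il})$. Write $c_\tau(\cdot,\cdot)$ and $c_\tau(\cdot,\cdot,\cdot)$ for second and third central moments after reweighting $Y=(I-B)X$ by $\tau$.

**Theorem 5.** *Let $X$ be light. Suppose that $|C_l|\ge2$, and that $|C_l\cap C_{l'}|\le1$ for $l\ne l'$. Then $X$ has a representation (1) with all components of $(L,E)$ independent if and only if the following hold for all $\tau$ near $0$ and all distinct $i,j,h$:*

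*(i) $c_\tau(Y_i,Y_j)=0$ if no $C_l$ contains $\{i,j\}$;*

*(ii) $c_\tau(Y_i,\lambda_{hl}Y_j-\lambda_{jl}Y_h)=0$ if $\{i,j,h\}\subseteq C_l$;*

*(iii) $c_\tau(Y_i,Y_j,Y_h)=0$ if no $C_l$ contains $\{i,j,h\}$;*

*(iv) $c_\tau(Y_i,Y_j,\lambda_{jl}Y_i-\lambda_{il}Y_j)=0$ if $C_l=\{i,j\}$.*

*Proof.* The conditions say that $q(\partial)K_Y\equiv0$ for the respective forms

$$x_ix_j,\qquad x_i(\lambda_{hl}x_j-\lambda_{jl}x_h),\qquad x_ix_jx_h,\qquad x_ix_j(\lambda_{jl}x_i-\lambda_{il}x_j).$$

Each form vanishes on all columns of $[\Lambda\mid I]$, which proves necessity.

Conversely, let $x$ be a common zero with at least two nonzero coordinates. By (i) and (iii), its support lies in one $C_l$. By (ii) or (iv), the ratio $x_i/\lambda_{il}$ is constant on $C_l$. So every common zero is a multiple of a column of $[\Lambda\mid I]$, and Theorem 1(c) applies. ∎

**Corollary 1.** *Let $(X_1,X_2,X_3)$ be light, with nonzero covariances $\sigma_{ij}$. The following are equivalent.*

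*(a) There is a representation $X_i=\lambda_iL+E_i$ with $L,E_1,E_2,E_3$ independent.*

*(b) The Triad conditions $X_i\perp\!\!\!\perp X_h-(\sigma_{ih}/\sigma_{ij})X_j$ hold after every reweighting, with the original coefficients.*

*(c) For each $\tau$, the ratio $c_\tau(X_i,X_j)/\sigma_{ij}$ is the same for all three pairs.*

*Proof.* Reweighting keeps the sources independent, so (a) gives (b). Taking covariances gives (c). Condition (c) is Theorem 5(ii) with $B=0$ and $\Lambda=(1/\sigma_{23},1/\sigma_{13},1/\sigma_{12})^\top$, which gives (a). ∎

In particular, the classical inequalities $\sigma_{12}\sigma_{13}\sigma_{23}>0$ and $\sigma_{11}\ge\sigma_{12}\sigma_{13}/\sigma_{23}$ follow from the equalities in (c).

### 6.3 Certifying Confounders by Ordinary Independence Tests

Two observed proxies $U,V\in\mathbb R^r$ can take the place of reweighting. In the next theorem, $Y$ may be $(I-B)X$ for any candidate $B$. The latent variables may be dependent and need not have any moments.

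**Theorem 6.** *Let $\Lambda\in\mathbb R^{n\times r}$ have rank $r\ge1$ after the deletion of any two rows. Let $(Y,U,V)$ be any random vector for which $Z=Y-\Lambda U$ and $G=V-U$ are light. Suppose that*

$$G\perp\!\!\!\perp Y,\qquad Z\perp\!\!\!\perp V,\qquad(Z_j)_{j\ne i}\perp\!\!\!\perp(Y_i,V)\quad(i=1,\dots,n).\tag{6}$$

*Then $Y$ has the law of $\Lambda L+E$, where the vector $L$ and the variables $E_1,\dots,E_n$ are mutually independent.*

The $n+2$ statements in (6) hold whenever $Y$ follows this model and $U,V$ are measurements of $L$ with additive errors independent of each other and of $(L,E)$.

*Proof.* Put $N=\ker\Lambda^\top$. By the rank hypothesis, for any $i\ne j$ some $u\in N$ has $u_i=1$ and $u_j=0$. The spaces $N_i=\{u\in N:u_i=0\}$ are therefore distinct hyperplanes of $N$. Also, no coordinate axis lies in $N^\perp=\operatorname{col}\Lambda$.

1\. *The noises exist.* Let $t'$ be $t$ with its $i$th coordinate set to zero. Then

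$$t\cdot Y+\Lambda^\top t'\cdot G=t'\cdot Z+(t_iY_i+\Lambda^\top t'\cdot V),\qquad t\cdot Y+\Lambda^\top t\cdot G=t\cdot Z+\Lambda^\top t\cdot V.$$

By (6), the characteristic functions satisfy

$$\varphi_Y(t)\varphi_G(\Lambda^\top t')=\varphi_Z(t')\varphi_{Y_i,V}(t_i,\Lambda^\top t'),\qquad\varphi_Y(t)\varphi_G(\Lambda^\top t)=\varphi_Z(t)\varphi_V(\Lambda^\top t).\tag{7}$$

Near $0$, it follows that $\log\varphi_Z(t)-\log\varphi_Z(t')$ depends only on $(t_i,\Lambda^\top t)$. Differentiating along $u\in N_i$ and then in $t_i$ gives $\partial_i\partial_u\log\varphi_Z=0$. Hence the forms $x_i(u\cdot x)$ with $u\in N_i$ annihilate $K_Z$.

A common zero of these forms with $x_ix_j\ne0$ for some $i\ne j$ is orthogonal to $N_i+N_j=N$. So the common zeros lie in the coordinate axes and $\operatorname{col}\Lambda$. By Theorem 1, $Z$ has the law of $\Lambda L_0+E$, with $L_0,E_1,\dots,E_n$ independent and with finite moment generating functions.

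2\. *The confounder exists.* Substitute this representation into the second identity in (7). The analytic function $\varphi_G(\Lambda^\top t)$ is nonzero on a dense set, so

$$\varphi_Y(t+u)\varphi_E(t)=\varphi_Y(t)\varphi_E(t+u)\qquad(t\in\mathbb R^n,\ u\in N).$$

Fix $u\in N$ with no zero coordinate. The variables $u\cdot Y=u\cdot Z$ and $u\cdot E$ have the same light law. Replacing $u$ by $zu$ therefore gives an identity between entire functions of $z$. At $z=-\mathrm is$ it reads

$$\varphi_Y^s(t)\varphi_E(t)=\varphi_Y(t)\varphi_E^s(t),$$

where the superscript denotes reweighting by $su$.

The reweighted variance of $u\cdot E$ is $\sum_iu_i^2\operatorname{Var}_s(E_i)$. It is the second derivative of a convex function that is $o(s^2)$, so it tends to $0$ along some sequence $s\to\infty$. Let $\mu_s$ be the reweighted mean of $E$. Along this sequence $e^{-\mathrm it\cdot\mu_s}\varphi_E^s(t)\to1$, and hence

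$$e^{-\mathrm it\cdot\mu_s}\varphi_Y^s(t)\,\varphi_E(t)\longrightarrow\varphi_Y(t).$$

Since $\varphi_Y/\varphi_E$ is continuous near $0$, the reweighted laws of $Y-\mu_s$ are tight. A limit point $S$ satisfies $\varphi_S\varphi_E=\varphi_Y$. Moreover $\varphi_S=1$ near $0$ in $N$, so $S\in\operatorname{col}\Lambda$. Write $S=\Lambda L$. ∎

Structure among the latent variables can then be certified as well. Suppose that $A_1Y\perp\!\!\!\perp A_2Y$, where the two matrices use disjoint sets of coordinates. Cancelling the analytic factor $\varphi_E$ gives $A_1\Lambda L\perp\!\!\!\perp A_2\Lambda L$.

To show that the number of proxies is optimal, let $\bar\Lambda$ have $n+h$ rows $\lambda_i\in\mathbb R^r$. A *contrast on $T$* is a vector $u$ supported on $T$ with $\bar\Lambda^\top u=0$. Say that $\bar Y$ *passes all tests* if, for every $T$, the family of variables $u\cdot\bar Y$ with $u$ a contrast on $T$ is independent of the coordinates outside $T$.

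**Theorem 7.** *Let $n\ge r+2$, and let any $r$ rows of $\bar\Lambda$ be linearly independent. Let $\Lambda$ and $Y$ consist of the first $n$ rows of $\bar\Lambda$ and $\bar Y$. The conclusion of Theorem 6 holds for every bounded $\bar Y$ that passes all tests if and only if $h\ge2r$.*

*Proof.* Let $H$ be the set of the last $h$ indices. If $h\ge2r$, take disjoint $r$-subsets $H_1,H_2$ of $H$. Theorem 6 applies with $U=\bar\Lambda_{H_1}^{-1}\bar Y_{H_1}$ and $V=\bar\Lambda_{H_2}^{-1}\bar Y_{H_2}$.

Now let $h<2r$, and put $\Omega=\operatorname{col}\bar\Lambda+(\mathbb R^n\times\{0\})$. For each $T\not\subseteq H$, one of $H\cap T$ and $H\setminus T$ has fewer than $r$ elements. Choose $\theta$ orthogonal to the rows in that part but not to some $\lambda_i$ with $i\in T\setminus H$. Let $v_T$ equal $\bar\Lambda\theta$ on $T$ and zero elsewhere. Its $H$-part is $0$ or $\bar\Lambda_H\theta$, so $v_T\in\Omega$. It is orthogonal to all contrasts on $T$ and to all vectors supported outside $T$. The form $q(t)=\prod_{T\not\subseteq H}v_T\cdot(t,0)$ on $\mathbb R^n$ is nonzero.

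Choose $0\ne u\in\ker\Lambda^\top$ with $u_1=0$, and put $\mathcal D=\partial_1\partial_u$. The identity

$$\mathcal D\big(t_1(u\cdot t)q\big)-t_1\mathcal D\big((u\cdot t)q\big)-(u\cdot t)\mathcal D(t_1q)+t_1(u\cdot t)\mathcal Dq=|u|^2q$$

shows that $\tilde q=t_1^\alpha(u\cdot t)^\beta q$ satisfies $\mathcal D\tilde q\ne0$ for some $\alpha,\beta\in\{0,1\}$.

Take $L,E$ independent and uniform on cubes. The density of $\bar\Lambda L+(E,0)$ on $\Omega$ is bounded below by a positive constant on some ball. Let $b$ be a smooth function supported in this ball, with integral 1. For small $\varepsilon>0$, adding

$$\varepsilon\,\partial_1^\alpha\partial_u^\beta\prod_{T\not\subseteq H}\partial_{v_T}\,b$$

gives another density. Draw a vector from it and add independent bounded noises to the coordinates in $H$. Call the result $\bar Y$.

For $T\subseteq H$, the contrasts involve only the added noises on $T$, so the test is passed. For $T\not\subseteq H$, the factor $\partial_{v_T}$ leaves the joint characteristic function of the tested variables unchanged, so that test is passed too. However, the lowest-order change in $K_Y$ is $\pm\varepsilon\tilde q$. Hence $\mathcal DK_Y\not\equiv0$, which excludes a representation $\Lambda L+E$. ∎

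The case $r=1$, $n=3$, $h=0$ shows that the three ordinary Triad conditions do not certify an additive confounder. The perturbation preserves covariances, so no other loading vector fits either. The reweighting in Corollary 1 is therefore needed.

### 6.4 Using Finitely Many Cumulants

Let $d_W(X,X')$ be the supremum of $|\mathbb Eh(X)-\mathbb Eh(X')|$ over 1-Lipschitz functions $h$.

**Theorem 8.** *Assume A2. If $|X|\le1$ and $X$ satisfies the equality constraints of orders up to $D$, then $d_W(X,X')\le CD^{-1/2}$ for some $X'\in\mathcal M(\mathcal W)$. If the sum of the $W_j$ is not direct, then for every large $D$ some such $X$ is at distance at least $cD^{-1/2}$ from $\mathcal M(\mathcal W)$.*

*Proof.* We may assume that $m\ge2$ and $D$ is large. Center $X$, so that $|X|\le2$ and $0\le K(t)\le2|t|$. Put $M=e^K$.

1\. *Approximate splitting.* Let $q\in\mathcal I$ have degree $d\le2m+1$ and coefficients in $[-1,1]$. The function $M^dq(\partial)K$ is a polynomial of degree $d$ in $M$ and its derivatives. It is thus entire and bounded by $Ce^{2d|z|}$, and it vanishes at $0$ to order at least $D-d$. The Schwarz lemma bounds it by $Ce^{2dD}(|z|/D)^{D-d}$ for $|z|\le D$. Since $M\ge1$ on $\mathbb R^n$, we get $|q(\partial)K|\le e^{-2D}$ on $\mathbb B(c_1D)$ for a small constant $c_1$.

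Lemma 2 now gives $F=\sum_jf_j\circ P_j$ such that $K-F$ and its derivatives up to order $m+1$ are bounded by $e^{-D}$ on this ball. Put $R=c_1D/C_0$ and $\rho=\sqrt R$. By Lemma 3, we may assume that $\nabla^2f_j\succeq-(C/R)I$ on $\mathbb B(R)$.

2\. *Choice of reweightings.* Put $\tau_j=R\xi_j/4$, and $\tau_{jl}=P_l\tau_j+R\xi_l/4$ for $l\ne j$. Each $\tau_{jl}/R$ has a fixed smooth density on $\mathbb R^n$. By (3), $\mathbb EK_{\tau_{jl}}(t)\le C$ at every vertex $t$ of $[-\rho,\rho]^n$. The functions $K_{\tau_{jl}}$ are nonnegative and convex. We can therefore fix values of the $\xi_j$ for which all of them are at most $C$ on $\mathbb B(\rho)$.

3\. *The unwanted summands are nearly holomorphic.* Fix $l\ne j$, and write $\tau=\tau_{jl}$ and $f=(f_l)_{P_l\tau}=(f_l)_{P_l\tau_j}$. On $\mathbb B(\rho)$, each summand of $F_\tau=\sum_h(f_h)_{P_h\tau}\circ P_h$ is at least $-C$, and their sum is at most $C$. Hence $|f|\le C$ there.

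The entire function $e^{K_\tau}$ equals 1 at $0$ and is bounded by a constant on the complex ball of radius $\rho$. By the Schwarz lemma, $K_\tau$ is holomorphic and bounded by 1 on a complex ball of radius $2c_2\rho$, for a small constant $c_2$. By (2) and Taylor's formula, for real $w\in W_l$ with $|w|\le c_2\rho$,

$$f(w)=p(w)+\int_0^1\pi(s)\,[Q_l(w;\partial)K_\tau](sw)\,ds+O(e^{-D/2}),$$

where $\deg p<k$ and $p(0)=0$. By Cauchy's estimates, the integral is holomorphic and bounded by $C$ on the complex ball of radius $c_2\rho$. So $p$ is bounded by a constant on the real ball, and hence on the complex ball. Thus $f=g_{jl}+O(e^{-D/2})$ on the real ball, where $g_{jl}$ is holomorphic and bounded by $C$ on the complex ball, and $g_{jl}(0)=0$.

4\. *The model.* Let $S_j$ be independent, with cumulant generating functions $K_{\tau_j}\circ P_j$. They are projections of centered reweighted copies of $X$. Then $X'=\sum_jS_j$ belongs to $\mathcal M(\mathcal W)$, and $|X'|\le4m$. Since $P_j\tau_j=0$, steps 1 and 3 give, on $\mathbb B(c_2\rho)$,

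$$K_{X'}(t)=K(t)+g(t)+O(e^{-D/2}),\qquad g(t)=\sum_j\sum_{l\ne j}g_{jl}(P_lP_jt).$$

The holomorphic function $\Psi(z)=\mathbb Ee^{z\cdot X'}-M(z)e^{g(z)}$ is bounded by $e^{C\rho}$ on the complex ball of radius $c_2\rho$, and by $e^{C\rho-D/2}$ on its real part. For each real unit vector $v$, apply the two-constants theorem to $z\mapsto\Psi(zv)$ on a half-disc. Since $\rho=O(\sqrt D)$, we obtain $|\Psi(\mathrm it)|\le e^{-cD}$ for real $|t|\le c_2\rho/2$.

5\. *Smoothing.* Fix a smooth $\chi$ supported in $\mathbb B(c_2/2)$ with $\chi(0)=1$. Let $\nu'$ and $\nu$ be the complex measures with Fourier transforms $\chi(t/\rho)$ and $\chi(t/\rho)e^{g(\mathrm it)}$. Both have total mass 1. By Cauchy's estimates, each derivative of $\chi(t)e^{g(\mathrm i\rho t)}$ is bounded independently of $D$. Hence

$$\int|x|\,d|\nu|+\int|x|\,d|\nu'|\le C/\rho.$$

Let $h$ be 1-Lipschitz. Both laws lie in $\mathbb B(4m)$, so we may take $h$ to be supported in $\mathbb B(8m)$. Convolve the law of $X'$ with $\nu'$ and the law of $X$ with $\nu$. This changes each integral of $h$ by at most $C/\rho$. The difference of the two convolutions has Fourier transform $\chi(t/\rho)\Psi(\mathrm it)$, so its density is bounded by $C\rho^ne^{-cD}$. Therefore $d_W(X,X')\le C/\rho\le CD^{-1/2}$.

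6\. *Lower bound.* Take $\Sigma$ from Theorem 2. Let $G_D$ have independent coordinates with the $D$-point Gauss–Hermite law. This law is supported in $[-2\sqrt D,2\sqrt D]$ and has standard Gaussian moments up to order $2D-1$. For a small constant $c_3$, the vector $X=c_3D^{-1/2}\Sigma^{1/2}G_D$ satisfies the hypotheses.

The model is invariant under scaling. If the lower bound failed along a subsequence, $N(0,\Sigma)$ would thus be a weak limit of members of $\mathcal M(\mathcal W)$. Convolution factors of a tight sequence are tight after translation (Parthasarathy, 1967, Chapter III), so $\mathcal M(\mathcal W)$ is weakly closed. It would then contain $N(0,\Sigma)$, contrary to the choice of $\Sigma$. ∎

## 7. Conclusions

For data with lighter-than-Gaussian tails, the equality constraints of a linear latent variable model describe it completely. The existence, independence and non-Gaussianity of the sources all follow from them, and no inequality can refute a model whose equalities hold. This gives converses to the Triad and cumulant rank conditions. The conclusion is that the distribution is exactly compatible with the model. Whether that model is the true mechanism remains a causal assumption. The results concern population quantities, and optimal finite-sample tests based on them are left for future work.
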